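# Learning Dispersion: A Joint Expansion in Blocklength and Training Size for Channels with Positive Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies coding at blocklength $n$ over an unknown discrete memoryless channel (DMC). The code and its rate are chosen from $m$ training samples, and the error probability must be at most $\epsilon$ with confidence $1-\delta$. We treat channels with no unreachable output letter and with positive dispersion at every capacity-achieving input. If that input is unique, then for fixed $\epsilon$ and $\delta<1/2$ the best median rate is
$$C-\sqrt{V/n}\,\mathcal Q^{-1}(\epsilon)-\sqrt{U/m}\,\mathcal Q^{-1}(\delta)+\mathcal O(\ln n/n+1/m),$$
where $U$ is an explicit *learning dispersion*. No relation between $m$ and $n$ is required, whereas the earlier normal approximation needed $m$ of order $n^2\ln n$. Under positive reverse dispersion, the remainder sharpens to $\frac{\ln n}{2n}+\mathcal O(1/n+1/m)$. One algorithm attains this rate on almost every DMC. With several capacity-achieving inputs, the two square-root terms merge into a convex program. This program is exact, except possibly when $\epsilon<1/2$, the inputs have different dispersions, and $m$ is comparable to $n$.

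## I. Introduction

Low-latency links use short packets, and they often select their rate from a limited number of channel measurements. The cost of short packets is well understood when the channel is known. The best rate follows a normal approximation [1], [2]. Its next term is at most $\frac{\ln n}{2n}$ under positive dispersion [3], and this value is attained under positive reverse dispersion [4, Cor. 54].

Limited measurements have mostly been studied without a blocklength constraint. Tope and Morris [5] certify a rate within $\mathcal O(\sqrt{\ln\ln m/m})$ of capacity from $m$ samples. Egger et al. [6] give confidence intervals for capacity of width $\mathcal O(\ln m/\sqrt m)$. Liu, Zhang and Poor [7] learn a decoding metric together with a rate, and [8] treats rate selection for fading channels under a confidence constraint. Second-order results for compound channels [9] and universal codes [10] account for blocklength, but the rate there is fixed in advance.

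The closest work is that of Bernardo, Zhu and Evans [11], who considered both limitations. For alphabets of sizes $a$ and $b$, their main theorem [11, Thm. 4] expresses the maximum rate through the empirical channel $\hat W$ as
$$C_{\hat W}-\sqrt{V_{\hat W}/n}\,\mathcal Q^{-1}(\epsilon)+\mathcal O(\ln n/n),\tag{1}$$
provided that $m\ge n^2[(ab-1)\ln(m+1)-\ln\delta]$. They ask whether this scaling can be improved. When $m$ is proportional to $n$, the rate given by [11, Cor. 1] tends to zero.

In this paper, we remove the condition linking $m$ to $n$ and identify the term that (1) then lacks. Our contributions are as follows.

- **Achievability:** We construct a data-dependent code that meets the reliability constraint for every DMC and all $n,m$ (Theorem 1).
- **Converse:** We bound the rate of every reliable learning algorithm through a hypothesis test on the training data (Theorem 2).
- **Asymptotic Expansion:** For channels with reachable outputs and positive minimal dispersion, we determine the best rate to within $\mathcal O(\ln n/n+1/m)$. Under positive reverse dispersion the accuracy is $\mathcal O(1/n+1/m)$. The only exception is the case named in the abstract (Theorem 4). One algorithm attains the expansion on almost every DMC (Theorem 5). On those channels, for $\delta<1/2$, the rate (1) is achievable exactly when $m=\Omega(n^2/\ln^2n)$ (Corollary 1).

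Section II sets up the problem. Sections III and IV contain the non-asymptotic and asymptotic results, and Section V concludes. The main proofs are in the appendices.

*Notation:* Rates are in nats. The Gaussian tail function is $\mathcal Q$, relative entropy is $D$, and $\|\cdot\|$ is the Euclidean norm. A channel $W$ has rows $W_x$ and capacity $C(W)$. An input distribution $P$ induces the output distribution $PW$ and the information density $i_{P,W}(x,y)=\ln\frac{W(y|x)}{PW(y)}$. Under $P\times W$, this density has mean $I(P,W)$ and variance $V(P,W)$. We also put
$$U(P,W)=a\sum_xP(x)^2\,\mathrm{Var}[i_{P,W}\mid X=x],\qquad V^{\mathrm r}(P,W)=\mathbb E\,\mathrm{Var}[i_{P,W}\mid Y].$$
The second quantity is the reverse dispersion. Finally, $\eta=1/n+1/m$.

## II. Problem Formulation

A uniform message is sent through $n$ uses of a DMC $W:\mathcal X\to\mathcal Y$, where $|\mathcal X|=a\ge2$ and $|\mathcal Y|=b\ge2$. As in [11], the terminals know only the alphabets and a training set $\mathcal D_m$. This set consists of $m$ independent pairs $(X'_j,Y'_j)$ with law $\mu_W(x,y)=W(y|x)/a$.

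**Definition 1.** A *learning algorithm* maps $\mathcal D_m$, possibly at random, to a code of blocklength $n$ with $M\ge1$ messages. Its rate is $R=\frac1n\ln M$. Let $\mathrm P_{\mathrm e}(W')$ be the average error probability of the resulting code on a channel $W'$. The algorithm is *$(\epsilon,\delta)$-reliable* if
$$\mathbb P_{W'}\{\mathrm P_{\mathrm e}(W')\le\epsilon\}\ge1-\delta\quad\text{for every DMC }W':\mathcal X\to\mathcal Y,\tag{2}$$
where $\mathbb P_{W'}$ indicates that the training set is generated by $W'$.

This is the statistical reliability constraint of [11], with two points made explicit. First, $M$ may depend on the data, as it does in (1). Second, the constraint applies to every channel. Otherwise an algorithm could ignore the data and output the best code for $W$.

Since the rate is random, we measure it by its quantiles.

**Definition 2.** The *maximum learnable rate* $R^*=R^*(n,m,\epsilon,\delta,\gamma;W)$ is the supremum of all $r$ for which some $(\epsilon,\delta)$-reliable algorithm has $\mathbb P_W\{R\ge r\}\ge1-\gamma$.

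The choice $\gamma=1/2$ gives the best median rate. The algorithm in Definition 2 may be tuned to $W$ and $\gamma$, provided that it stays reliable on all channels. Two questions follow:

- *How does $R^*$ depend jointly on $n$ and $m$?*
- *Can an algorithm attain $R^*$ without being tuned to $W$ or $\gamma$?*

## III. Non-asymptotic Performance Bounds

Let $N_{xy}$ count the occurrences of $(x,y)$ in $\mathcal D_m$, and let $N_x=\sum_yN_{xy}$. Define
$$\hat\mu(x,y)=\frac{N_{xy}}m,\qquad\hat W(y|x)=\frac{N_{xy}}{N_x},\qquad\tilde W(y|x)=\frac{N_{xy}+1}{N_x+b},$$
with $\hat W_x$ uniform when $N_x=0$. We measure the fit of a channel $W'$ to the data by
$$\Delta(W')=1+mD(\hat\mu\|\mu_{W'}).$$
Two propositions are needed. The first is standard.

**Proposition 1.** *For every $W'$ and $t\ge0$, we have $\mathbb P_{W'}\{\Delta(W')>1+t\}\le2ab\,e^{-t/(ab)}$.*

*Proof:* We have $\Delta(W')-1=\sum_{x,y}\phi(N_{xy},m\mu_{W'}(x,y))$, where $\phi(k,\lambda)=k\ln(k/\lambda)-k+\lambda$. By the two Chernoff bounds for a binomial variable, each term exceeds $s$ with probability at most $2e^{-s}$. Take $s=t/(ab)$ and apply the union bound. ∎

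For an additive decoding metric $q$, let $\pi(x^n,y^n)=P^n\{\bar x^n:q(\bar x^n,y^n)\ge q(x^n,y^n)\}$. We use the random coding union (RCU) bound [2], [12] in the form
$$\mathrm{rcu}(M,P,q;W')=\mathbb E_{(P\times W')^n}\min\{1,M\pi(X^n,Y^n)\}.$$
The next result is a version of the packing lemma of Csiszár and Körner [13] whose loss is additive. Put $\nu=(n+1)^{ab}$.

**Proposition 2.** *For all $M,P,q$, there is a single code with $M$ messages such that, for every $W'$,*
$$\mathrm P_{\mathrm e}(W')\le\mathrm{rcu}(M,P,q;W')+3\nu/\sqrt M.$$

*Proof:* See Appendix A. ∎

### A. Achievability Result

Fix a nonempty compact set $\mathcal P$ of input distributions. The algorithm has three steps.

*1) Nominal rate.* Let
$$F(P,W')=I(P,W')-\sqrt{\frac{V(P,W')}n}\,\mathcal Q^{-1}(\epsilon)-\sqrt{\frac{U(P,W')}m}\,\mathcal Q^{-1}(\delta).$$
This function is continuous in $P$. Let $\hat P$ maximize $F(\cdot,\hat W)$ over $\mathcal P$, with a fixed rule for ties, and let $\hat F$ be the maximum.

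*2) Supported rate.* Let $\rho(P,W')=\frac1n\ln M$, where $M$ is the largest positive integer with
$$\mathrm{rcu}(M,P,\ln\tilde W;W')\le\epsilon-n^{-1/2}.$$
Set $\rho=0$ if there is no such integer. The metric is smoothed to protect against unseen transitions, as in [7].

*3) Calibration.* Define the confidence set
$$\mathcal B=\big\{W':\Delta(W')\le\max\{m^{1/4},\,1+ab\ln(2ab/\delta)\}\big\}.$$
For each $W'$, let $t(W')$ be the least real $t$ such that
$$\mathbb P_{W'}\{W'\in\mathcal B,\ \hat F-\rho(\hat P,W')\le t\}\ge1-\delta.\tag{3}$$
It exists by Proposition 1, since there are finitely many training sets. The function $t(\cdot)$ does not depend on the observed data.

**Theorem 1.** *For all $n,m$ and $\epsilon,\delta\in(0,1)$, there is a deterministic $(\epsilon,\delta)$-reliable algorithm $\mathcal A_{\mathcal P}$ whose code has size*
$$M=\Big\lfloor\exp\Big(n\Big[\hat F-\sup_{W'\in\mathcal B}t(W')\Big]\Big)\Big\rfloor\tag{4}$$
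*whenever $\mathcal B\ne\emptyset$ and this number is at least $9n\nu^2$. Otherwise its code has size $1$.*

*Proof:* See Appendix A. ∎

The bounds of [11] pay for the total variation distance between $W^n$ and $\hat W^n$. Theorem 1 pays only for the upper tail of one scalar, the amount by which the nominal rate exceeds the supported rate. Maximizing the correction over a preliminary confidence set is a device of Berger and Boos [14].

### B. Converse Result

Let $\beta_p(\mu,\mu')$ be the least acceptance probability under $\mu'$ among randomized tests that accept with probability at least $p$ under $\mu$. Let $M^*(n,\epsilon,W')$ be the largest size of a code with average error probability at most $\epsilon$ on a known channel $W'$.

**Theorem 2.** *If a DMC $W'$ satisfies $\beta_{1-\gamma}(\mu_W^m,\mu_{W'}^m)>\delta$, then*
$$R^*\le\tfrac1n\ln M^*(n,\epsilon,W').$$

*Proof:* See Appendix B. ∎

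An algorithm that announces a rate too high for $W'$ has in effect rejected $W'$. Such reductions to testing are classical in the theory of efficient estimation [15].

## IV. Asymptotic Results

We use the following normal approximation for both the transmission and the training set.

**Theorem 3** (Berry–Esseen [16, Ch. XVI.5]). *Let $S$ be a sum of independent variables with total variance $\sigma^2>0$, and let $\Theta$ be the sum of their third absolute central moments. Then $|\mathbb P\{S-\mathbb ES\ge t\sigma\}-\mathcal Q(t)|\le6\Theta/\sigma^3$ for all $t$.*

In particular, for every interval of length $\ell$,
$$\mathbb P\{S\text{ lies in the interval}\}\le\ell/\sigma+12\Theta/\sigma^3.\tag{5}$$

Let $W$ have capacity $C$, capacity-achieving output $Q^*$, and set of capacity-achieving inputs $\Pi$. Let $V_x$ be the variance of $\ln(W_x/Q^*)$ under $W_x$. On $\Pi$, the functions $V(\cdot,W)$ and $U(\cdot,W)$ reduce to
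$$v(P)=\sum_xP(x)V_x,\qquad u(P)=a\sum_xP(x)^2V_x.$$
Write $V_{\min}$ and $V_{\max}$ for the extreme values of $v$ on $\Pi$. Let $V_\epsilon=V_{\min}$ if $\epsilon<1/2$, and $V_\epsilon=V_{\max}$ otherwise.

We call $W$ *admissible* if $V_{\min}>0$ and every output letter can occur under some input. In that case $C>0$, the output $Q^*$ has full support, and $u>0$ on $\Pi$. Set $\kappa=1/2$ if $V^{\mathrm r}(P,W)>0$ for all $P\in\Pi$, and $\kappa=0$ otherwise.

Let $\alpha(P)=\sqrt{v(P)}\,\mathcal Q^{-1}(\epsilon)$, and let $\breve\alpha$ be the largest convex function below $\alpha$ on $\Pi$. Define
$$z=\mathcal Q^{-1}(\delta)+\mathcal Q^{-1}(\gamma),\qquad\Gamma=\min_{P\in\Pi}\left\{\frac{\breve\alpha(P)}{\sqrt n}+z\sqrt{\frac{u(P)}m}\right\}.\tag{6}$$
Let $\Gamma^+$ be the same minimum with $\alpha$ in place of $\breve\alpha$. From now on, the positive constants $c,K$ and the constants in $\mathcal O(\cdot)$ depend only on $W,\epsilon,\delta,\gamma$.

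**Theorem 4.** *Let $W$ be admissible, and fix $\epsilon,\delta,\gamma\in(0,1)$ with $\delta+\gamma<1$. There are $c,K$ such that, for all $n,m\ge K$,*
$$R^*\le C-\Gamma+\frac{\ln n}{2n}+K\eta.\tag{7}$$
*Moreover,*
$$R^*\ge C-\Gamma+\kappa\frac{\ln n}n-K\eta\tag{8}$$
*under any one of the following conditions:*

1. *$V_{\min}=V_{\max}$;*
2. *$\epsilon\ge1/2$;*
3. *$m\ge Kn$;*
4. *$m\le cn$.*

*In the remaining case, (8) holds with $\Gamma^+$ in place of $\Gamma$.*

*Proof:* See Appendices C–E. ∎

Suppose that $\Pi=\{P^*\}$ and $\kappa=1/2$. With $V=v(P^*)$ and $U=u(P^*)$, the theorem reads
$$\boxed{R^*=C-\sqrt{\frac Vn}\,\mathcal Q^{-1}(\epsilon)-\sqrt{\frac Um}\,\big[\mathcal Q^{-1}(\delta)+\mathcal Q^{-1}(\gamma)\big]+\frac{\ln n}{2n}+\mathcal O\Big(\frac1n+\frac1m\Big).}$$
We call $U$ the *learning dispersion*. Once $m$ is at least a constant multiple of $n$, this formula determines the best number of messages to within a constant factor. For a binary symmetric channel, $U=V$. Taking $m=n$ and $\delta=\epsilon<1/2$ then doubles the known-channel back-off at the median, to leading order.

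When $\Pi$ is larger, learning affects which input is best. For $m\ge Kn$, the proof shows that
$$\Gamma=\sqrt{V_\epsilon/n}\,\mathcal Q^{-1}(\epsilon)+z\sqrt{U_\epsilon/m},$$
where $U_\epsilon$ is the minimum of $u$ over the minimizers of $\alpha$. For $m\le cn$, we attain the convex envelope $\breve\alpha$ with an algorithm that randomizes among several codes.

We now turn to the second question of Section II. Let $\mathcal X^*=\{x:D(W_x\|Q^*)=C\}$. Call an admissible channel *regular* if the rows $W_x$, $x\in\mathcal X^*$, are linearly independent. Every admissible binary-input channel is regular. Lebesgue-almost every DMC is regular with $\kappa=1/2$ (Appendix F).

Each channel $W'$ near a regular one has a unique capacity-achieving input $P_{W'}$. We may therefore form the empirical rate
$$\hat R=F(P_{\hat W},\hat W)=C_{\hat W}-\sqrt{V_{\hat W}/n}\,\mathcal Q^{-1}(\epsilon)-\sqrt{U_{\hat W}/m}\,\mathcal Q^{-1}(\delta).$$
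Let $\mathcal A^*$ be the algorithm of Theorem 1 with $\mathcal P$ equal to the whole simplex. It depends only on the alphabets and on $n,m,\epsilon,\delta$.

**Theorem 5.** *Under the assumptions of Theorem 4, the rate $R$ of $\mathcal A^*$ satisfies the following for all $n,m\ge K$.*

*(a) If $W$ is regular, then with probability at least $1-K/\sqrt m$,*
$$R\ge\hat R+\kappa\frac{\ln n}n-K\eta.$$
*Also, $R$ is at least the right side of (8) with probability at least $1-\gamma$.*

*(b) For every admissible $W$, with probability at least $1-\gamma$,*
$$R\ge C-\sqrt{\frac{V_\epsilon}n}\,\mathcal Q^{-1}(\epsilon)+\kappa\frac{\ln n}n-K\Big(\frac1n+\frac1{\sqrt m}\Big).$$

*Proof:* See Appendix F. ∎

On a regular channel with $\kappa=1/2$, no reliable algorithm can therefore beat $\mathcal A^*$ by more than $\mathcal O(\eta)$ at any fixed quantile $\gamma<1-\delta$. The theorems also give the training sizes at which learning becomes negligible.

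**Corollary 1.** *Under the assumptions of Theorem 4, let $m=m(n)\to\infty$ and $R_n=C-\sqrt{V_\epsilon/n}\,\mathcal Q^{-1}(\epsilon)$.*

1. *$R^*=R_n+o(n^{-1/2})$ if and only if $m/n\to\infty$.*
2. *$R^*=R_n+\mathcal O(\ln n/n)$ if and only if $m=\Omega(n^2/\ln^2n)$.*
3. *If $\kappa=1/2$, then $R^*=R_n+\frac{\ln n}{2n}+\mathcal O(1/n)$ if and only if $m=\Omega(n^2)$.*
4. *If $W$ is regular and $\delta<1/2$, then reliable algorithms can attain (1) with probability tending to one if and only if $m=\Omega(n^2/\ln^2n)$.*

*Here the implied constants may also depend on the sequence $m(n)$.*

*Proof:* See Appendix F. ∎

## V. Summary and Future Work

We derived a joint expansion of the maximum learnable rate in blocklength and training size for admissible DMCs. The cost of finite blocklength is governed by the linear form $v$, and the cost of finite training by the quadratic form $u$. On regular channels, one data-dependent rule attains the expansion for every relative growth of $m$ and $n$.

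Our bounds may differ by $\mathcal O(n^{-1/2})$ when $\epsilon<1/2$, $V_{\min}<V_{\max}$ and $cn<m<Kn$. They also leave the coefficient of $\ln n/n$ undetermined when $\kappa=0$. The expansion does not cover zero dispersion, unreachable outputs, or vanishing $\delta$. Finally, our algorithms are not computationally efficient, and a practical version of the calibration step would be useful.

## Appendix A. Proofs of Proposition 2 and Theorem 1

**Codebook generation.** From each type class $T\subset\mathcal X^n$, draw $M_T=\lfloor MP^n(T)\rfloor$ codewords uniformly, with all draws independent. Call the drawn codewords $c_1,c_2,\ldots$. At most $\nu$ messages remain. Give them arbitrary codewords and count them as errors. The decoder maximizes $q$ over the drawn codewords.

**Error analysis.** Let $J$ be a joint type, with input type class $T_J$. The function $\pi$ takes a constant value $\pi_J$ on pairs of type $J$. For $x^n\in T_J$, consider the sequences $y^n$ for which $(x^n,y^n)$ has type $J$. Let $k_J(x^n,\bar x^n)$ be the fraction of them with $q(\bar x^n,y^n)\ge q(x^n,y^n)$. Put
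$$S_J=\sum_{i:\,c_i\in T_J}\ \sum_{j\ne i}k_J(c_i,c_j).$$
Let $w_J\le1$ be the probability that $W'$ produces joint type $J$ from an input in $T_J$. Given the input and the joint type, the output is uniform. Hence
$$M\,\mathrm P_{\mathrm e}(W')\le\nu+\sum_Jw_J\min\{M_{T_J},S_J\}.\tag{9}$$
Since $M_T\le MP^n(T)$, we have $\mathbb ES_J\le M_{T_J}M\pi_J$.

The kernel $k_J$ is invariant under a common permutation of the coordinates of its arguments, and permutations act transitively on each type class. The conditional mean of $k_J(c_i,c_j)$ given either argument is therefore constant. It follows that terms indexed by different unordered pairs are uncorrelated. As $0\le k_J\le1$, we get $\mathrm{Var}\,S_J\le2\,\mathbb ES_J$.

If $M\pi_J\le1$, this gives $\mathbb E|S_J-\mathbb ES_J|\le\sqrt{2M}$. Some codebook therefore satisfies
$$\sum_{J:\,M\pi_J\le1}|S_J-\mathbb ES_J|\le\nu\sqrt{2M}.$$
This condition does not involve $W'$. For such a codebook, (9) is at most
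$$\nu+\nu\sqrt{2M}+M\sum_Jw_JP^n(T_J)\min\{1,M\pi_J\}.$$
The last sum is the RCU bound, which proves Proposition 2.

**Reliability.** When (4) applies, output the code of Proposition 2 for $(M,\hat P,\ln\tilde W)$. Let $W'$ be the true channel. On the event in (3), we have $M\le e^{n\rho(\hat P,W')}$. The RCU bound is nondecreasing in $M$, and $3\nu/\sqrt M\le n^{-1/2}$, so $\mathrm P_{\mathrm e}(W')\le\epsilon$. A code of size $1$ makes no errors. Thus (2) holds. ∎

## Appendix B. Proof of Theorem 2

Suppose that an algorithm has $\mathbb P_W\{R\ge r\}\ge1-\gamma$ for some $r>\frac1n\ln M^*(n,\epsilon,W')$. The event $\{R\ge r\}$ defines a randomized test on $\mathcal D_m$, so its probability under $W'$ exceeds $\delta$. On this event $M>M^*(n,\epsilon,W')$, and hence $\mathrm P_{\mathrm e}(W')>\epsilon$. The algorithm violates (2). ∎

## Appendix C. Proof of Theorem 4: Converse

From here on, $n$ and $m$ are sufficiently large, and $c,K$ may change from line to line. Note that $z>0$, since $\delta+\gamma<1$.

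**Step 1: Quadratic decay.** If a channel $W'$ has capacity-achieving output $Q'$, then
$$C(W')-I(P,W')=\sum_xP(x)\big[C(W')-D(W'_x\|Q')\big]+D(PW'\|Q'),\tag{10}$$
and every bracket is nonnegative. Thus $\Pi$ consists of the distributions with $PW=Q^*$ and $P(\mathcal X\setminus\mathcal X^*)=0$.

Hoffman's bound [17] states that the distance from a point to the nonempty solution set of a fixed finite system of linear constraints is at most a constant times its largest constraint violation. Together with Pinsker's inequality, it gives the known estimate (see [1]–[3])
$$C-I(P,W)\ge c\,\mathrm{dist}(P,\Pi)^2.\tag{11}$$

**Step 2: An alternative channel.** Let $P_0$ attain the minimum in (6). Write $u_0=u(P_0)$ and $\langle P,P_0\rangle=a\sum_xP(x)P_0(x)V_x$. On the support of $W$, define
$$g(x,y)=aP_0(x)\Big[\ln\frac{W(y|x)}{Q^*(y)}-D(W_x\|Q^*)\Big].$$
Let $W'=W(1-sg)$, where $s=\tau/\sqrt{mu_0}$ and $\tau\in[z/2,z]$. This is a channel with the same support as $W$. We have $\mathbb E_{\mu_W}g=0$, $\mathbb E_{\mu_W}g^2=u_0$, and
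$$\sum_{x,y}P(x)(W'-W)(y|x)\ln\frac{W(y|x)}{Q^*(y)}=-s\langle P,P_0\rangle.\tag{12}$$

Consider the log-likelihood ratio $\Lambda=\sum_j\ln(1-sg(X'_j,Y'_j))$. Up to errors of order $m^{-1/2}$, its mean is $-\tau^2/2$ under $W$ and $\tau^2/2$ under $W'$, and its variance is $\tau^2$ under both. Each summand is $\mathcal O(m^{-1/2})$. By Theorem 3, uniformly in $\lambda$ and $\tau$,
$$\mathbb P_W\{\Lambda>\lambda\}=\mathcal Q\Big(\frac\lambda\tau+\frac\tau2\Big)+\mathcal O(m^{-1/2}),\qquad\mathbb P_{W'}\{\Lambda\le\lambda\}=\mathcal Q\Big(\frac\tau2-\frac\lambda\tau\Big)+\mathcal O(m^{-1/2}).$$
Choose $\lambda/\tau+\tau/2=\mathcal Q^{-1}(\gamma)-K/\sqrt m$, so that the first probability is at least $\gamma$. The Neyman–Pearson lemma gives
$$\beta_{1-\gamma}(\mu_W^m,\mu_{W'}^m)\ge\mathcal Q\big(\tau-\mathcal Q^{-1}(\gamma)\big)-K/\sqrt m.$$
This exceeds $\delta$ when $\tau=z-A/\sqrt m$ for a large enough constant $A$. Fix this value of $\tau$. Theorem 2 now applies to $W'$.

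**Step 3: Codes for $W'$.** Since $W'$ varies with $m$, we need a uniform version of the converse in [3]. We adapt its weighted net of output distributions.

Let $Q_k=Q^*+k/\sqrt n$, where $k\in\mathbb Z^b$ ranges over vectors with zero sum and $Q_k\ge Q^*/3$. Let $G=\sum_kw_kQ_k^n$, with probability weights $w_k\propto e^{-\|k\|}$. The normalizing sum is bounded, so $-\ln w_k\le K+\|k\|$.

Fix an input sequence of type $P$. Let $\bar P$ be the nearest point of $\Pi$, let $\omega=\|P-\bar P\|$, and let $\bar Q=(Q^*+PW)/2$. Choose $k$ with $\|Q_k-\bar Q\|\le K/\sqrt n$. Then
$$-\ln w_k\le K(1+\omega\sqrt n).\tag{13}$$
By convexity and (11),
$$\sum_xP(x)D(W_x\|\bar Q)\le\tfrac12\big(C+I(P,W)\big)\le C-c\omega^2.$$
Replacing $\bar Q$ by $Q_k$ adds
$$\sum_yPW(y)\ln\frac{\bar Q(y)}{Q_k(y)}\le\sum_y\frac{(PW-Q_k)(y)\,(\bar Q-Q_k)(y)}{Q_k(y)}\le K\Big(\frac\omega{\sqrt n}+\frac1n\Big).$$
To pass from $W$ to $W'$, use (12), the bound $D(W'_x\|W_x)\le Ks^2$, and the identity
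$$D(W'_x\|Q_k)=D(W_x\|Q_k)+\sum_y(W'-W)(y|x)\ln\frac{W(y|x)}{Q_k(y)}+D(W'_x\|W_x).$$
For $S=\sum_{i=1}^n\ln\frac{W'(Y_i|x_i)}{Q_k(Y_i)}$, with outputs drawn from $W'$, we obtain
$$\tfrac1n\mathbb ES\le C-s\langle\bar P,P_0\rangle-c\omega^2+K\omega\sqrt\eta+K\eta.\tag{14}$$

The summands of $S$ are uniformly bounded, and $\frac1n\mathrm{Var}\,S=v(\bar P)+\mathcal O(\omega+\sqrt\eta)$. Hence, with probability at least $\epsilon+n^{-1/2}$,
$$S\le\mathbb ES-\sqrt n\,\alpha(\bar P)+K\sqrt n\,(\omega+\sqrt\eta).\tag{15}$$
For $\omega$ below a small constant, this follows from Theorem 3 and $V_{\min}>0$. For larger $\omega$, it follows from Chebyshev's inequality.

Combine (13)–(15) and use $-c\omega^2+K\omega\sqrt\eta\le K\eta$. For every input sequence, with probability at least $\epsilon+n^{-1/2}$, the variable $\ln(W'^n/G)$ is at most
$$\lambda^*=n\Big(C-\min_{P\in\Pi}\Big\{\frac{\alpha(P)}{\sqrt n}+s\langle P,P_0\rangle\Big\}+K\eta\Big).$$
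Split each decoding set according to this event. The probability of correct decoding is then at most $1-\epsilon-n^{-1/2}+e^{\lambda^*}/M$. Therefore $\ln M^*(n,\epsilon,W')\le\lambda^*+\frac12\ln n$.

**Step 4: Optimality of $P_0$.** Move from $P_0$ toward any $P\in\Pi$ in (6). Convexity of $\breve\alpha$ and differentiation of $\sqrt u$ give
$$\frac{\breve\alpha(P)-\breve\alpha(P_0)}{\sqrt n}+z\,\frac{\langle P,P_0\rangle-u_0}{\sqrt{mu_0}}\ge0.$$
Since $\alpha\ge\breve\alpha$ and $s=z/\sqrt{mu_0}-\mathcal O(1/m)$, the minimum in $\lambda^*$ is at least $\Gamma-K/m$. Theorem 2 yields (7). ∎

## Appendix D. Local Estimates

The calibration involves channels near $W$, whose entries can be arbitrarily small. We therefore use the distance $d(W_1,W_2)=\|\sqrt{W_1}-\sqrt{W_2}\|$, with square roots taken entrywise.

Let $\Pi_\zeta$ be the convex set of distributions within distance $\zeta$ of $\Pi$. Fix $\zeta>0$ so small that $PW'(y)$, $V(P,W')$ and $U(P,W')$ are at least $c$ whenever $P\in\Pi_\zeta$ and $d(W',W)\le\zeta$. If $\kappa=1/2$, require the same of $V^{\mathrm r}(P,W')$.

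The functions $s^2\ln s$ and $s^2\ln^2s$ are Lipschitz on $[0,1]$. Thus $D(W'_x\|Q)$ is Lipschitz in $(\sqrt{W'},Q)$ for $Q\ge c$. Likewise, $I$, $\sqrt V$ and $\sqrt U$ are Lipschitz in $(P,\sqrt{W'})$ on the region above. The gradient of $I(\cdot,W')$ along the simplex has entries $D(W'_x\|PW')$, so on this region
$$\big|I(P,W_1)-I(P,W_2)-I(P',W_1)+I(P',W_2)\big|\le K\|P-P'\|\,d(W_1,W_2).\tag{16}$$

By compactness, we can choose $\zeta'\in(0,\zeta/2)$ such that
$$d(W',W)\le2\zeta'\ \text{ and }\ I(P,W')\ge C(W')-\zeta'\quad\Longrightarrow\quad P\in\Pi_\zeta.\tag{17}$$
Let $\mathcal N=\{W':d(W',W)\le\zeta'\}$. For a given $W'\in\mathcal N$, write $\Delta=\Delta(W')$ and $\xi=1/n+\Delta^2/m$. For $P\in\Pi_\zeta$, put
$$L_P=\frac1m\sum_{j=1}^maP(X'_j)\big[i_{P,W'}(X'_j,Y'_j)-D(W'_{X'_j}\|PW')\big].$$
For nonrandom $P$, the summands have mean zero, variance $U(P,W')$ and bounded third absolute moment under $W'$.

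For large $m$, the condition $W'\in\mathcal B$ means $\Delta\le m^{1/4}$. By Proposition 1, it fails with $\mathbb P_{W'}$-probability at most $K/\sqrt m$, and $\mathbb E_{W'}\Delta^2\le K$.

**Lemma 1.** *If $W'\in\mathcal B$, then*
$$d(\hat W,W')+d(\tilde W,W')\le K\sqrt{\Delta/m},\qquad W'\le K\Delta\,\tilde W\ \text{ entrywise}.\tag{18}$$
*If also $W'\in\mathcal N$, then for all $P\in\Pi_\zeta$,*
$$|I(P,\hat W)-I(P,W')-L_P|\le K\Delta/m.\tag{19}$$

*Proof:* We have $\|\sqrt{\hat\mu}-\sqrt{\mu_{W'}}\|^2\le D(\hat\mu\|\mu_{W'})\le\Delta/m$. Adding one to every count moves the vector $(\sqrt{N_{xy}/m})$ by at most $\sqrt{ab/m}$. Each row of $\sqrt{\mu_{W'}}$ has norm $a^{-1/2}$, so normalizing the rows multiplies distances to it by at most $2\sqrt a$. This proves the first part of (18). The second part follows from
$$mW'(y|x)/a\le2(N_{xy}+\Delta)\le2\Delta(m+b)\tilde W(y|x).$$

The same distance bound gives $|aN_x/m-1|\le K\sqrt{\Delta/m}$. The chain rule then gives $D(\hat W_x\|W'_x)\le K\Delta/m$. Let
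$$e_x=\sum_y(\hat W-W')(y|x)\,i_{P,W'}(x,y)=D(\hat W_x\|PW')-D(W'_x\|PW')-D(\hat W_x\|W'_x).$$
Then $|e_x|\le K\sqrt{\Delta/m}$ and $L_P=\sum_xP(x)(aN_x/m)e_x$. Moreover,
$$I(P,\hat W)-I(P,W')=\sum_xP(x)e_x+\sum_xP(x)D(\hat W_x\|W'_x)-D(P\hat W\|PW').$$
By data processing, the last divergence is also at most $K\Delta/m$. This proves (19). ∎

By (18), the set $\mathcal B$ has diameter at most $Km^{-3/8}$. In particular,
$$W\in\mathcal B\quad\Longrightarrow\quad\mathcal B\subset\mathcal N.\tag{20}$$

**Lemma 2.** *If $W'\in\mathcal N\cap\mathcal B$ and $P\in\Pi_\zeta$, then*
$$\rho(P,W')\ge I(P,W')-\sqrt{\frac{V(P,W')}n}\,\mathcal Q^{-1}(\epsilon)+\kappa\frac{\ln n}n-K\xi.$$

*Proof:* Fix the training set. Write $w,\tilde w$ for corresponding entries of $W',\tilde W$. For $w>0$,
$$|\ln(w/\tilde w)|\le2|\sqrt w-\sqrt{\tilde w}|/\min\{\sqrt w,\sqrt{\tilde w}\}.$$
Together with (18), this gives
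$$\sum\frac{(w-\tilde w)^2}{\tilde w}+\sum w\ln^2\frac w{\tilde w}\le K\Delta\,d(W',\tilde W)^2\le\frac{K\Delta^2}m.\tag{21}$$

Let $f=i_{P,\tilde W}$ have mean $\bar f$ and standard deviation $\sigma$ under $P\times W'$. Since relative entropy is at most the $\chi^2$-divergence,
$$\bar f=I(P,W')-\sum_xP(x)D(W'_x\|\tilde W_x)+D(PW'\|P\tilde W)\ge I(P,W')-K\Delta^2/m.$$
By (18) and (21), the $L^2$ distance between $f$ and $i_{P,W'}$ is at most $K\Delta/\sqrt m$. Hence $|\sigma-\sqrt{V(P,W')}|\le K\Delta/\sqrt m$, and in particular $\sigma\ge c$.

The third absolute moment of $f$ is bounded. Indeed, $|\ln\tilde w|\le|\ln w|+\ln^+(w/\tilde w)$, and
$$\sum w\big(\ln^+(w/\tilde w)\big)^3\le\ln(K\Delta)\cdot K\Delta^2/m\le K.$$

We bound $\pi$ by the change of measure used in [2, Lemma 47] and [4]. The metrics $f$ and $\ln\tilde W$ define the same $\pi$. Given $y^n$, let the $\bar X_i$ be independent with laws $P(x)e^{f(x,y_i)}$. Put $\bar S=\sum_if(\bar X_i,y_i)$ and $S=\sum_if(x_i,y_i)$. Then
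$$\pi(x^n,y^n)=\mathbb E\big[e^{-\bar S}\mathbf 1\{\bar S\ge S\}\big]\le e^{-S}.$$

Suppose that $\kappa=1/2$, so that $V^{\mathrm r}(P,\tilde W)\ge c$. For some letter $y_0$, the summands of $\bar S$ with $y_i=y_0$ then have variance at least $c$. Their third absolute moments are bounded because $f\le K$. By Chebyshev's inequality, $y_0$ occurs at least $cn$ times in $Y^n$, except with probability $K/n$. For such outputs, condition on the other summands and apply (5). Every unit interval contains $\bar S$ with probability at most $K/\sqrt n$. Summing over the unit intervals above $S$ gives $\pi\le Kn^{-1/2}e^{-S}$.

For either value of $\kappa$, put $\lambda=\ln(KM)-\kappa\ln n$. Let $E$ be an independent standard exponential variable. Since $\mathbb E\min\{1,e^{\lambda-S}\}=\mathbb P\{S\le\lambda+E\}$, Theorem 3 gives
$$\mathrm{rcu}(M,P,\ln\tilde W;W')\le\mathcal Q\Big(\frac{n\bar f-\lambda}{\sigma\sqrt n}\Big)+\frac K{\sqrt n}.$$
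This is at most $\epsilon-n^{-1/2}$ when $\lambda\le n\bar f-\sigma\sqrt n\,\mathcal Q^{-1}(\epsilon)-K$. Insert the bounds on $\bar f$ and $\sigma$, and use $\Delta/\sqrt{mn}\le\xi$. Rounding $M$ down costs at most $(\ln2)/n$, and the claim is trivial if its right side is negative. ∎

The next lemma absorbs a nonlinear remainder without a logarithmic loss. It follows the concentration-inequality approach to nonlinear statistics [18], which convexity makes elementary here.

**Lemma 3.** *Fix $A>0$ and $p\in(0,1)$. There is $K_{A,p}$ such that, for large $m$, every $W'\in\mathcal N$, every nonrandom $P\in\Pi_\zeta$, every $h\ge0$, and either sign,*
$$\mathbb P_{W'}\Big\{W'\notin\mathcal B\ \text{ or }\ \pm L_P+\frac{A\Delta^2}m\ge\sqrt{\frac{U(P,W')}m}\,\mathcal Q^{-1}(p)+\frac{K_{A,p}}m-h\Big\}\le p+Kh\sqrt m.$$

*Proof:* Split the training set into two parts of size at least $m/3$. Let $\Delta_1,\Delta_2$ be the statistic $\Delta$ computed on each part. Convexity of relative entropy gives $\Delta\le\Delta_1+\Delta_2$. Thus $\pm L_P+A\Delta^2/m\ge x$ implies either $\pm L_P\ge x$ or
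$$x-4A\Delta_i^2/m\le\pm L_P<x\quad\text{for some }i\in\{1,2\}.$$
Condition on part $i$ and apply (5) to the sum over the other part. The displayed event then has probability at most $K(1+A\,\mathbb E\Delta_i^2)/\sqrt m$ for each $i$.

By Proposition 1 and Theorem 3, the probability in the lemma, with threshold $x$, is therefore at most
$$\mathcal Q\big(x\sqrt{m/U(P,W')}\big)+K(1+A)/\sqrt m.$$
The shift $K_{A,p}/m$ lowers the first term by at least a constant multiple of $K_{A,p}/\sqrt m$. For large $K_{A,p}$, this cancels the second term. The shift $-h$ adds at most $Kh\sqrt m$. ∎

## Appendix E. Proof of Theorem 4: Achievability

### 1. Size of the calibration

Let $\mathcal P$ be either the whole simplex or a singleton contained in $\Pi$. Let $W'\in\mathcal N\cap\mathcal B$. Then $\hat P\in\Pi_\zeta$. For the simplex, this follows from (17), because $V$ and $U$ are uniformly bounded and so $I(\hat P,\hat W)\ge C(\hat W)-K\sqrt\eta$.

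Lemma 2, (18) and the Lipschitz bounds give
$$\hat F-\rho(\hat P,W')\le I(\hat P,\hat W)-I(\hat P,W')-\sqrt{\frac{U(\hat P,W')}m}\,\mathcal Q^{-1}(\delta)-\kappa\frac{\ln n}n+K\xi.\tag{22}$$
Suppose that for each $W'\in\mathcal N$ there is a nonrandom $P'\in\Pi_\zeta$ with
$$\|\hat P-P'\|\le K\sqrt\xi\quad\text{whenever }W'\in\mathcal B.\tag{23}$$
By (16) and (19), the right side of (22) is then at most
$$L_{P'}-\sqrt{U(P',W')/m}\,\mathcal Q^{-1}(\delta)-\kappa\frac{\ln n}n+K\xi.$$
Lemma 3 with $p=\delta$ and $h=0$ yields $t(W')\le-\kappa\frac{\ln n}n+K\eta$ throughout $\mathcal N$.

If $W\in\mathcal B$, then by (20) this bound holds throughout $\mathcal B$. The bracket in (4) then exceeds $C/2$, so (4) applies. Thus (23) implies
$$R\ge\hat F+\kappa\frac{\ln n}n-K\eta\quad\text{whenever }W\in\mathcal B.\tag{24}$$

### 2. The bound with $\Gamma^+$, and conditions 1–3

Let $P_0$ attain $\Gamma^+$, and take $\mathcal P=\{P_0\}$. Condition (23) holds with $P'=P_0$. When $W\in\mathcal B$, Lemma 1 with $W'=W$ gives
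$$F(P_0,\hat W)\ge F(P_0,W)+L_{P_0}-K\xi.\tag{25}$$
Apply Lemma 3 with the minus sign and $p=\gamma$. With (24), it shows that
$$R\ge C-\Gamma^++\kappa\frac{\ln n}n-K\eta$$
with probability at least $1-\gamma$. All constants are uniform in $P_0\in\Pi$.

Under condition 1 or 2, the function $\alpha$ is convex, so $\Gamma=\Gamma^+$.

For condition 3, let $\Pi_\epsilon$ be the set of minimizers of $\alpha$ on $\Pi$. Since $v$ is linear, Hoffman's bound gives
$$\alpha(P)\ge\min_\Pi\alpha+c\,\mathrm{dist}(P,\Pi_\epsilon).$$
The right side is convex, so it also bounds $\breve\alpha$ from below. As $\sqrt u$ is Lipschitz, both $\Gamma$ and $\Gamma^+$ are attained on $\Pi_\epsilon$ when $m\ge Kn$. On that set $\breve\alpha=\alpha$, so again $\Gamma=\Gamma^+$.

### 3. Condition 4

Here $m\le n$, so $\eta\le2/m$ and $\xi\le2\Delta^2/m$. Let $P_0$ attain $\Gamma$, and put $u_0=u(P_0)$. By Carathéodory's theorem and compactness, there are $P_1,\ldots,P_{a+1}\in\Pi$ and convex weights $\lambda_i$ with
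$$P_0=\sum_i\lambda_iP_i,\qquad\breve\alpha(P_0)=\sum_i\lambda_i\alpha(P_i).$$

**The algorithm.** We choose constants $A_1,A_2,A_3$ below, in that order. Put
$$\theta=C-z\sqrt{\frac{u_0}m}-\frac{A_3}m,\qquad r=\theta-\frac{\breve\alpha(P_0)}{\sqrt n}+\kappa\frac{\ln n}n,$$
$$\mathcal E=\Big\{W\in\mathcal B,\ \ I(P_0,\hat W)\ge\theta+\sqrt{\frac{u_0}m}\,\mathcal Q^{-1}(\delta)+\frac{A_2\Delta(W)^2}m\Big\}.$$
Draw an index $i$ independently of the data. It equals $0$ with probability $1-\delta/2$, and each of $1,\ldots,a+1$ with probability $p_0=\delta/(2a+2)$.

On $\mathcal E$, output the code of Proposition 2 for $(\lceil e^{nr}\rceil,P_i,\ln\tilde W)$. Otherwise output a code of size $1$. Since $r\ge C/2$ for large $n,m$, the first code has $\mathrm P_{\mathrm e}(W')\le\epsilon$ whenever $\rho(P_i,W')\ge r$.

**Reliability.** Let the true channel be $W'$. The algorithm can fail only on $\mathcal E$. If $W'\notin\mathcal N$, then $\mathcal E$ implies $W'\notin\mathcal B$ by (20), and this has probability at most $\delta$.

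Now let $W'\in\mathcal N$, and write $d=d(W,W')$. Put
$$G_i=I(P_i,W')-\sqrt{\frac{V(P_i,W')}n}\,\mathcal Q^{-1}(\epsilon)+\frac{\breve\alpha(P_0)}{\sqrt n}.$$
Call $i$ *safe* if $G_i\ge\theta+A_1/m$. When $W'\in\mathcal B$, Lemma 2 gives
$$\rho(P_i,W')-r\ge G_i-\theta-K\Delta(W')^2/m.$$
By Proposition 1, we can fix $A_1$ so that the conditional failure probability given any safe index is at most $\delta/2$.

For a suitable $A_2$, the following implication holds for all $h\ge0$:
$$I(P_0,W')\le\theta+\frac{A_1}m+K\Big(d^2+\frac1m\Big)+h\quad\Longrightarrow\quad\mathbb P_{W'}(\mathcal E)\le\delta+Kh\sqrt m.\tag{26}$$
Indeed, on $\mathcal E\cap\{W'\in\mathcal B\}$, (18) gives $d^2\le K(\Delta(W)+\Delta(W'))/m$. Also $|\sqrt{u_0}-\sqrt{U(P_0,W')}|\le Kd$. For $A_2\ge K$, the definition of $\mathcal E$, the premise of (26), and (19) imply
$$L_{P_0}+\frac{K\Delta(W')^2}m\ge\sqrt{\frac{U(P_0,W')}m}\,\mathcal Q^{-1}(\delta)+\frac{A_2-A_1-K}m-h.$$
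Here $K$ does not depend on $A_2$ or $A_3$. Lemma 3 proves (26) once $A_2$ is large enough.

The following three cases cover all possibilities.

*Case 1: Index $0$ is safe.* The failure probability is at most $\mathbb P\{i\ne0\}+\delta/2=\delta$.

*Case 2: No index $i\ge1$ is safe.* Then $\sum_i\lambda_iG_i<\theta+A_1/m$. Since $P_iW=P_0W$,
$$I(P_0,W')-\sum_i\lambda_iI(P_i,W')=\sum_i\lambda_iD(P_iW'\|P_0W')\le Kd^2.$$
The dispersion terms in $\sum_i\lambda_iG_i$ cancel to within $Kd/\sqrt n\le K(d^2+1/m)$. Hence (26) applies with $h=0$, and $\mathbb P_{W'}(\mathcal E)\le\delta$.

*Case 3: Index $0$ is unsafe, and some index $i\ge1$ is safe.* Since $G_0<\theta+A_1/m$, (26) applies with $h=K/\sqrt n$. The failure probability is at most
$$p_0\,\delta/2+(1-p_0)\big(\delta+K\sqrt{m/n}\big).$$
This is at most $\delta$ when $m\le cn$ for a small enough $c$.

**Rate.** Under $W$, (19) shows that $\mathcal E$ holds whenever $W\in\mathcal B$ and
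$$-L_{P_0}+(K+A_2)\Delta(W)^2/m\le\sqrt{u_0/m}\,\mathcal Q^{-1}(\gamma)+A_3/m.$$
By Lemma 3, this has probability at least $1-\gamma$ for large $A_3$. Thus $R^*\ge r$, which is (8). ∎

## Appendix F. Proofs of Theorem 5 and Corollary 1

**Theorem 5(a).** Let $W$ be regular. As $W'\to W$, the capacity and the capacity-achieving output of $W'$ converge to $C$ and $Q^*$, by compactness. Shrink $\zeta'$ so that two properties hold whenever $d(W',W)\le2\zeta'$:

- the brackets in (10) are at least $c$ for $x\notin\mathcal X^*$;
- the matrix with rows $W'_x$, $x\in\mathcal X^*$, has smallest singular value at least $c$.

Any capacity-achieving input $P'$ of $W'$ is then supported on $\mathcal X^*$. For every $P$,
$$\|P-P'\|\le K\big(\|PW'-P'W'\|+P(\mathcal X\setminus\mathcal X^*)\big).$$
By (10) and Pinsker's inequality,
$$C(W')-I(P,W')\ge c\|P-P'\|^2.\tag{27}$$
In particular, $P'=P_{W'}$ is unique.

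Let $W'\in\mathcal N\cap\mathcal B$. Optimality of $\hat P$ gives $I(P',\hat W)-I(\hat P,\hat W)\le K\sqrt\eta\,\|\hat P-P'\|$. Combining this with (16), (18) and (27), we obtain
$$c\|\hat P-P'\|^2\le K\big(\sqrt\eta+\sqrt{\Delta/m}\big)\|\hat P-P'\|.$$
This proves (23), so (24) holds. The first assertion follows from $\hat F\ge\hat R$. The second follows from $\hat F\ge F(P_W,\hat W)$, (25) and Lemma 3.

**Theorem 5(b).** By (18), the right side of (22) is at most $K\sqrt{\Delta/m}+K\xi-\kappa\frac{\ln n}n$. Proposition 1 then gives
$$t(W')\le-\kappa\frac{\ln n}n+K\Big(\frac1n+\frac1{\sqrt m}\Big)\quad\text{for }W'\in\mathcal N.$$
With probability at least $1-\gamma$, we have $\Delta(W)\le K$. On this event $\mathcal B\subset\mathcal N$. For a minimizer $P$ of $\alpha$ on $\Pi$, we also have
$$\hat F\ge F(P,\hat W)\ge C-\alpha(P)/\sqrt n-K/\sqrt m.$$
Substitution in (4) proves the claim. ∎

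**Corollary 1.** Both $\Gamma$ and $\Gamma^+$ exceed $\sqrt{V_\epsilon/n}\,\mathcal Q^{-1}(\epsilon)$ by an amount between $c/\sqrt m$ and $K/\sqrt m$. Theorem 4 therefore gives, in all cases,
$$\kappa\frac{\ln n}n-\frac Kn-\frac K{\sqrt m}\le R^*-R_n\le\frac{\ln n}{2n}+\frac Kn-\frac c{\sqrt m}.$$
Statements 1–3 follow.

Sufficiency in statement 4 follows from Theorem 5(a). For necessity, let $W\in\mathcal B$. Then (16) and (27) give $\|P_{\hat W}-P_W\|\le Kd(\hat W,W)$, and so by Lemma 1,
$$C_{\hat W}-\sqrt{V_{\hat W}/n}\,\mathcal Q^{-1}(\epsilon)\ge R_n+L_{P_W}-K\xi.$$
By Lemma 3, the left side is at least $R_n-K\eta$ with probability at least $1/2$. If (1) is attained with probability tending to one, then $R^*\ge R_n-\mathcal O(\ln n/n+1/m)$ for any fixed $\gamma\in(1/2,1-\delta)$. The upper bound above forces $m=\Omega(n^2/\ln^2n)$. ∎

**Almost every DMC is regular with $\kappa=1/2$.** For almost every $W$, all entries are positive and any $\min\{a,b\}$ rows are linearly independent. Then $C>0$. If $V^{\mathrm r}(P,W)=0$ for some $P\in\Pi$, the rows in the support of $P$ would coincide, contradicting $C>0$. Hence $V\ge V^{\mathrm r}>0$ on $\Pi$.

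On $\mathcal X^*$, the entropy $H(W_x)$ equals the linear function $-\sum_yW(y|x)(\ln Q^*(y)+C)$. If $|\mathcal X^*|>b$, then some $b+1$ of the vectors $(W_x,H(W_x))\in\mathbb R^{b+1}$ are linearly dependent. Their determinant is an analytic function on the set of positive channels. It is not identically zero, because entropy is not linear, so its zero set has measure zero. Thus $|\mathcal X^*|\le b$ for almost every $W$, and the corresponding rows are independent. ∎
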